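# How can compositional generalization depend on representational geometry? A dichotomy between two and three components

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel models with compositionally structured representations partly memorize their training data, which distorts their generalization even on a task as simple as adding hidden values. In the case solved so far, this "memorization leak" shrinks predictions, and does so more strongly in more conjunctive representations. We ask which dependencies on representational geometry are possible on arbitrary training sets. With two components and bounded values, the error curves are, up to closure, exactly the exponentially weighted averages of bounded functions. This gives sharp bounds on the size and sensitivity of the leak. With three or more components, the factor relating prediction to target can approximate any continuous function of the geometry, on almost all test inputs. This holds even if all hidden values lie in $\{-1,0,1\}$ and the training set determines every target. As a consequence, random ReLU networks can be made to generalize at any prescribed depths within a finite range and to invert the rule at the others. We also characterize the possible sign patterns of the error, and show that deciding whether all geometries generalize is complete for the universal theory of the reals.

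## 1 Introduction

A diner who has paid for enough different two-course meals can work out the price of one she has never ordered. A third course does not change her reasoning. We show that it changes a great deal for a learner that generalizes by similarity.

Lippl and Stachenfeld (2025) study such learners as kernel models in which the similarity of two inputs depends only on how many components they share. They summarize a representation by its *saliences*, which measure how strongly it encodes conjunctions of each size. For a family of two-component addition tasks, they prove that every test prediction equals the target times a slope $m\le1$, which falls as the representation becomes more conjunctive. For a three-component task, they map numerically the region of saliences that generalizes.

Both results concern particular training sets. It is therefore unclear which features of these curves and regions are properties of the model. Must the leak be bounded? Must similar representations generalize similarly? If networks of depth two and four succeed, must a network of depth three? We answer these questions by determining which curves and regions can occur:

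- In Section 4, we characterize the error curves for two components. For hidden values in $[-1,1]$, the error is at most $2$ and its derivative in the log-ratio of the saliences is at most $4/e$. Both constants are optimal.
- In Section 5, we show that with three components the slope can be any continuous function of the saliences, and that the worst-case error with $n$ items per component has order $\sqrt n$.
- In Section 6, we show that the sign patterns of the error are exactly those of homogeneous polynomials, and that certifying generalization across all saliences is $\forall\mathbb R$-complete.

Thus the two-component theory obeys laws that hold for every training set, and these laws end at three components.

## 2 Related work

**Kernel theories of compositional generalization.** Our models, tasks and saliences come from Lippl and Stachenfeld (2025). Lippl et al. (2024) solve transitive inference in this model class. Cheng and Lippl (2026) solve transitive inference with an exception and find that success then depends on the geometry. Abbe et al. (2023) describe a low-degree bias on unseen Boolean inputs. These works derive model behavior on given tasks. We address the inverse problem, which to our knowledge has not been posed.

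**Shapes of generalization curves.** Chen et al. (2021) design linear regression problems whose risk rises and falls in a prescribed order as features are added. As functions of a ridge penalty, cross-validation loss and risk can have several local minima (Stephenson et al., 2021; Yilmaz and Heckel, 2022). Those results draw on general real-valued covariates. Here the features are fixed, the target is noiseless and additive, and we prescribe the values of a function of all $C-1$ geometric parameters at once.

**Graph Laplacians.** The connection between two-way additive models and Laplacians is standard (Jochmans and Weidner, 2019; for ridge estimates, see He and Robin, 2026). So is the random-walk interpretation of Laplacian regularization (Wu et al., 2012). The forward half of Theorem 4.1 applies these ideas, and our addition is the converse.

**Universality.** Section 6 is in the spirit of Mnëv (1988) and of the $\exists\mathbb R$-completeness of network training (Abrahamsen et al., 2021), although training here only solves a linear system. Related jumps in complexity occur from two-way to three-way tables (De Loera and Onn, 2006) and from Laplacians to slightly more general systems (Kyng and Zhang, 2017). We borrow cyclic lifts from array codes (Fan, 2000). We also use geometrically decreasing weights to make an energy minimum compute a feedforward map (Xie and Seung, 2003).

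## 3 Model and task setup

### 3.1 Task space

An input $z\in Z=\prod_{c=1}^C Z_c$ has one *item* in each of $C$ *slots*, where each $Z_c$ is finite. A symbolic addition task consists of hidden values $v_c:Z_c\to\mathbb R$ and a training set $T\subset Z$. The target is $y(z)=\sum_c v_c(z_c)$, and the test set is $Z\setminus T$.

**Definition 3.1.** A task is *identifiable* if every function $\sum_c g_c(z_c)$ that vanishes on $T$ vanishes on $Z$.

On an identifiable task, a linear readout of the multi-hot input generalizes perfectly. Every task we construct is identifiable, so its errors are due entirely to the conjunctive part of the representation.

### 3.2 Models

A compositionally structured kernel assigns similarity $\kappa_j$ to inputs that agree in exactly $j$ slots. Its saliences $s_k$ are defined by $\kappa_j=\sum_{k=0}^j\binom jk s_k$. We consider positive saliences. Since rescaling the kernel does not affect predictions, we take

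$$s\in\Delta:=\Big\{(s_1,\dots,s_C)\in(0,\infty)^C:\ \textstyle\sum_k\binom Ck s_k=1\Big\}.$$

Then $s_k$ is the quantity $S(k;C)$ of Lippl and Stachenfeld. The *baseline* $s_0\ge0$ is zero unless stated otherwise.

Gradient descent on the squared loss, started at zero, converges to $f_s(z)=k_T(z)^\top K_T^{-1}y_T$. Here $K_T$ is the training Gram matrix and $k_T(z)$ lists the similarities of $z$ to the training inputs. Equivalently,

$$f_s(z)=\sum_{J\subseteq\{1,\dots,C\}}w_J(z_J),\quad\text{where } w \text{ minimizes }\ \|w\|_s^2:=\sum_J\frac{\|w_J\|^2}{s_{|J|}}\ \text{ subject to } f_s=y\text{ on }T.\tag{1}$$

If $s_0=0$, the term $J=\emptyset$ is omitted. Ridge regression is covered too, since on test inputs a ridge penalty acts as an increase of $s_C$. We write

$$\operatorname{err}_s(z):=y(z)-f_s(z),\qquad \sigma_j:=\sum_{k=2}^j\binom jk s_k,\qquad \lambda:=\sigma_C/s_1 .$$

Thus $\lambda$ measures how conjunctive the representation is.

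## 4 With two components, the leak is an average of a bounded function

For $C=2$, the geometry is described by $\lambda=s_2/s_1$ alone. Let $\mathcal L$ be the set of functions

$$\lambda\mapsto\int_0^\infty\lambda e^{-\lambda t}\varphi(t)\,dt\qquad(\lambda>0),\qquad\varphi\text{ measurable},\ |\varphi|\le2 .$$

**Theorem 4.1.** *Let $C=2$ and let all hidden values lie in $[-1,1]$. For every training set and test input $z$, the curve $\lambda\mapsto\operatorname{err}_s(z)$ belongs to $\mathcal L$. Conversely, every function in $\mathcal L$ is a locally uniform limit of such curves, from identifiable tasks with hidden values in $\{-1,0,1\}$. In particular,*

$$|\operatorname{err}_s(z)|\le2,\qquad\Big|\frac{d\operatorname{err}_s(z)}{d\log\lambda}\Big|\le\frac4e,$$

*and neither constant can be improved.*

The proof is in Appendix A.1, where we also show that a positive baseline only changes the constants in these bounds. The tasks solved by Lippl and Stachenfeld, with $p$ complete rows and columns in the training set, have slope $m=p/(p+\lambda)$. They correspond to $\varphi(t)=y(z)e^{-pt}$.

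The theorem allows non-monotone error curves, but limits how fast they change. For example, a 10% increase in $\lambda$ moves no prediction by more than $0.15$, however large or irregular the training set.

## 5 With three components, geometry can have any effect on generalization

### 5.1 The slope can be any continuous function of the saliences

**Theorem 5.1.** *Let $C\ge3$, let $\Omega\subset\Delta$ be compact, let $m:\Omega\to\mathbb R$ be continuous, and let $\varepsilon>0$. There is an identifiable task with hidden values in $\{-1,0,1\}$ such that at least a fraction $1-\varepsilon$ of the test inputs $z$ satisfy $|y(z)|=1$ and*

$$|f_s(z)-m(s)\,y(z)|\le\varepsilon\qquad\text{for all }s\in\Omega\text{ and all }s_0\ge0 .$$

The proof (Appendices A.2 and A.3) builds an arithmetic circuit out of training examples. An example with three items ties one weight to the sum of two others, so it can add and amplify. Examples that share several items multiply a weight by a factor that depends on the saliences. Norm minimization then evaluates the circuit.

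The leak can therefore exaggerate a rule or reverse it. Given any two disjoint compact sets of geometries, a single training set yields near-perfect sign accuracy on the first and near-zero sign accuracy on the second. In particular, this applies to the geometries produced by depth.

**Corollary 5.2.** *Let $C\ge3$, $\varepsilon>0$ and $A\subseteq\{1,\dots,L_{\max}\}$. Consider linear readouts of infinitely wide, bias-free random ReLU networks with Gaussian weights, multi-hot input and $L\le L_{\max}$ hidden layers. There is an identifiable task on which a fraction $1-\varepsilon$ of the test inputs have $|y|=1$ and a prediction within $\varepsilon$ of $y$ for every $L\in A$, and within $\varepsilon$ of $-y$ for every $L\notin A$.*

### 5.2 The leak can grow as the square root of the number of items

We next determine how much amplification a task of a given size allows.

**Theorem 5.3.** *Suppose that each slot has $n$ items and all hidden values lie in $[-1,1]$.*

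*(a) For every $C$ and every training set, $\operatorname{err}_s(z)^2\le nC\kappa_C/s_1$ for all $z$. The mean of $\operatorname{err}_s^2$ over $Z$ is at most $C\kappa_C/s_1$.*

*(b) For $C=3$ and infinitely many $n$, there are an identifiable task and a test input $z$ such that*

$$|\operatorname{err}_s(z)|\ge\frac{\lambda e^{-3\lambda}}{5\lambda+9}\sqrt n\qquad\text{for all }s\in\Delta .$$

The proof is in Appendix A.4. At every fixed geometry, the worst-case leak thus jumps from $2$ to order $\sqrt n$ when a third component is added. Part (a) also shows that arbitrarily large errors on most of $Z$ require slots of unequal size, as used in Theorem 5.1.

### 5.3 For random hidden values, more conjunctive is never better

These constructions coordinate the hidden values with the training set. Without such coordination, the monotonicity found by Lippl and Stachenfeld extends to every training set and every $C$.

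**Proposition 5.4.** *Fix $T$ and a test input $z$. Let the hidden values be uncorrelated, with mean zero and equal variance. For saliences proportional to $(s_1,ts_2,\dots,ts_C)$, the expected squared error at $z$ is nondecreasing in $t>0$.*

This follows from a standard argument for best linear prediction (Appendix A.5).

## 6 Deciding whether compositional structure suffices is $\forall\mathbb R$-complete

Theorem 5.1 is approximate. If we allow arbitrary hidden values and a positive prefactor, we can prescribe the prediction exactly. Define

$$r_j:=\frac{\sigma_C+\sigma_j}{2},\qquad \xi_j(s):=\frac{r_C}{s_1+r_j},\qquad j=2,\dots,C.$$

The $\xi_j$ are coordinates on $\Delta$ (Lemma A.1), and they all vanish at the multi-hot representation.

**Theorem 6.1.** *Let $C\ge3$ and let $p$ be a real polynomial in $\xi_2,\dots,\xi_C$. There are an identifiable task, a test input $z$ and a function $\rho>0$ on $\Delta$ such that*

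$$y(z)=p(0),\qquad f_s(z)=\rho(s)\,p(\xi(s))\qquad\text{for all }s\in\Delta,\ s_0\ge0 .$$

*If $p$ has rational coefficients and bounded degree, the task can be constructed in time polynomial in $C$ and the size of $p$.*

**Corollary 6.2.** *For $C\ge3$, the functions $s\mapsto\operatorname{sign}\operatorname{err}_s(z)$ arising from identifiable tasks are exactly the signs of homogeneous polynomials in $s$. In particular, the geometries on which a test prediction is exactly correct can form any real algebraic subset of $\Delta$.*

Theorem 6.1 also settles how hard it is to tell whether compositional structure alone guarantees a correct response. Recall that $\forall\mathbb R$ is the class of problems that reduce in polynomial time to deciding universal sentences over the reals. It contains coNP.

**Corollary 6.3.** *The following problem is $\forall\mathbb R$-complete. Given $C$, an identifiable task with rational hidden values and an explicitly listed training set, and a test input $z$ with $y(z)>0$, decide whether $f_s(z)>0$ for all $s\in\Delta$.*

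All three statements are proved in Appendix A.6. By comparison, checking that a training set determines the targets only requires Gaussian elimination.

## 7 Discussion

With two components, a training set is a graph and the leak diffuses along it. This forces the error to be bounded and to change slowly with the geometry. With three components, a training set can perform arithmetic on the saliences. Success at finitely many geometries in $\Delta$ then implies nothing about success at another, even for a noiseless additive rule. Guarantees across geometries must therefore restrict the size or design of the training set, or average over targets as in Proposition 5.4.

Our constructions are worst cases. We do not bound the size of the tasks in Theorem 5.1, and we make no claim that natural datasets resemble them. Our results also concern the squared loss in the kernel regime. It remains open whether the same dichotomy holds for maximum-margin classifiers or feature-learning networks.

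## A Mathematical analysis

### A.1 Proof of Theorem 4.1

**Error curves lie in $\mathcal L$.** Let $L$ be the Laplacian of the bipartite graph on $Z_1\sqcup Z_2$ with edge set $T$. Put $h=(v_1,-v_2)$ and $g=(w_1,-w_2)$. The constraints in (1) determine $w_{12}$ on $T$, and $w_{12}$ vanishes elsewhere. Hence $g$ minimizes

$$\|g\|^2+\lambda^{-1}(h-g)^\top L(h-g).$$

The minimizer satisfies $h-g=Ph$ and the minimum is $h^\top(I-P)h$, where

$$P=\lambda(\lambda I+L)^{-1}=\int_0^\infty\lambda e^{-\lambda t}e^{-tL}\,dt .$$

So $\operatorname{err}_s(z)=(Ph)(z_1)-(Ph)(z_2)$. The matrix $e^{-tL}$ is the transition matrix of the random walk that crosses each edge at rate one. Thus $\varphi(t)=(e^{-tL}h)(z_1)-(e^{-tL}h)(z_2)$ satisfies $|\varphi|\le2$.

Every function in $\mathcal L$ is bounded by $2$, with equality for $\varphi=2$. Its derivative in $\log\lambda$ is $\int(1-\lambda t)\lambda e^{-\lambda t}\varphi(t)\,dt$. This is at most $2\int_0^\infty|1-x|e^{-x}dx=4/e$ in absolute value, with equality at $\lambda=1$ for $\varphi(t)=2\operatorname{sign}(1-t)$. The converse will therefore show that both constants are optimal.

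**The converse.** By the derivative bound, pointwise convergence within $\mathcal L$ is locally uniform. Step functions $\psi$ with finitely many steps and values in $\{-1,0,1\}$ are weak-∗ dense in the unit ball of $L^\infty[0,\infty)$. So it suffices to treat $\varphi=2\psi$.

Take two complete $b$-ary trees of depth $b^2$, with roots $z_1$ and $z_2$, and join a leaf of one to a leaf of the other. The resulting graph is bipartite and connected, so it defines an identifiable task. The roots are at odd distance $2b^2+1$, so $(z_1,z_2)$ is a test input. At depth $k$, set $h=\psi(k/b)$ in the first tree and $h=-\psi(k/b)$ in the second.

Until it reaches a leaf, a walk from either root moves away from that root at rate $b$ and back at rate at most one. For fixed $t$, it therefore reaches a leaf with vanishing probability as $b\to\infty$, and its depth divided by $b$ tends to $t$ in probability. Hence $(e^{-tL}h)(z_1)-(e^{-tL}h)(z_2)\to2\psi(t)$ at every continuity point of $\psi$. Dominated convergence completes the proof. ∎

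**A positive baseline.** Let $\gamma=s_1/s_0$. We show that the error is at most $4$, and that its partial derivatives in $\log\lambda$ and $\log\gamma$ are at most $11$ and $1/2$ in absolute value.

Let $\chi$ be the indicator of $Z_1$. An intercept $\beta=w_\emptyset$ replaces $h$ by $h-\beta\chi$ and adds $\gamma\beta^2$ to the objective. Hence

$$\beta=\frac{h^\top\zeta}{\gamma+A},\qquad\zeta=(I-P)\chi,\qquad A=\chi^\top\zeta .$$

The entries of $\zeta$ sum to zero, are nonnegative on $Z_1$ and are nonpositive on $Z_2$. So $\|\zeta\|_1=2A$, which gives $|\beta|\le2$ and $|\partial\beta/\partial\log\gamma|\le 2A\gamma/(\gamma+A)^2\le1/2$.

Let a prime denote $\partial/\partial\log\lambda$. We have $|\zeta_x|=\int\lambda e^{-\lambda t}p_x(t)\,dt$, where $p_x(t)$ is the probability that the walk from $x$ is on the opposite side at time $t$. Hence $|\zeta_x|'\le|\zeta_x|$. Diagonalizing $L$ gives $-A\le A'\le0$. Therefore

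$$\|\zeta'\|_1\le\sum_x\big(2|\zeta_x|-|\zeta_x|'\big)=4A-2A'\le6A,$$

and $|\beta'|\le8$. The intercept subtracts $\beta\,[(P\chi)(z_1)-(P\chi)(z_2)]$ from the error. The bracket is bounded by $1$ and its derivative by $2/e$. The claims follow, since $4/e+8+4/e<11$.

### A.2 Building training sets from quadratic energies

**Lemma A.1.** *There is an affine map $\Lambda$ with $s/r_C=\Lambda(1/\xi_2,\dots,1/\xi_C)$. The linear coefficients of each $\Lambda_k$ have absolute sum at most $4\cdot2^C$. The map $\xi$ is injective on $\Delta$, and its image contains every positive $\xi$ with $\Lambda(1/\xi)>0$.*

*Proof.* Since $r_C=\sigma_C$, the definitions give

$$\frac{s_1}{r_C}=\frac1{\xi_C}-1,\qquad\frac{\sigma_j}{r_C}=\frac2{\xi_j}-\frac2{\xi_C}+1 .$$

Binomial inversion gives $s_k=\sum_{j=2}^k(-1)^{k-j}\binom kj\sigma_j$ for $k\ge2$. These formulas define $\Lambda$ and give the bound and injectivity. Conversely, $s=\Lambda(1/\xi)$ has $r_C=1$ and $s_1+r_j=1/\xi_j$, and normalizing $s$ does not change $\xi(s)$. ∎

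**Lemma A.2.** *Let $q$ be prime. Suppose $g_1,\dots,g_C:\mathbb Z/q\to\mathbb R$ satisfy $\sum_cg_c(i+c\eta)=0$ for all $i$ and for $C$ distinct residues $\eta$. Then each $g_c$ is constant.*

*Proof.* Let $\omega$ be a primitive $q$-th root of unity. At a frequency $k\ne0$, the Fourier coefficients satisfy $\sum_c\hat g_c(k)(\omega^{k\eta})^c=0$. This is a Vandermonde system with distinct nonzero nodes, so all $\hat g_c(k)$ vanish. ∎

A *blueprint* has finitely many variables $x$, each with a slot and a value $\theta_x$. It also has a finite list of *clauses* $(X,j)$, with repetitions allowed. Here $X$ is a set of variables with distinct slots, and $j\in\{2,\dots,C\}$ is the clause's *type*. Let $w(s)$ be the unique minimizer of

$$E_s(w)=\sum_x\frac{w_x^2}{s_1}+\sum_{(X,j)}\frac1{r_j}\Big(\sum_{x\in X}(w_x-\theta_x)\Big)^2 .$$

The blueprint is *triangular* if its variables can be ordered so that each is the last variable of some clause.

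**Lemma A.3.** *Take a triangular blueprint with $N$ clauses. Put $B=C+2N$ and let $q>(2B+1)C$ be prime. Let the items of slot $c$ be the pairs (name, index). The index lies in $\mathbb Z/q$. The name is either $o$, with hidden value $0$, or $x^\pm$ for a variable $x$ of slot $c$, with hidden value $\pm\theta_x$.*

*There is a training set of size at most $2Bq$ that makes this task identifiable and has the following property. All but a fraction $C^2B/q$ of $Z$, including every input whose indices are all zero, are test inputs satisfying*

$$f_s(z)=\sum_c\bar w(\text{name of }z_c)\qquad\text{for all }s\in\Delta,\ s_0\ge0,\tag{2}$$

*where $\bar w(o)=0$ and $\bar w(x^\pm)=\pm w_x(s)$.*

*Proof.* **Construction.** We define $B$ blocks, each with a type and one name per slot. Blocks $1,\dots,C$ have type $C$ and use only $o$. For each clause $(X,j)$ and each sign, one further block has type $j$, the names $x^\pm$ for $x\in X$, and $o$ in the remaining slots.

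For block $b$ of type $j$ and each $i\in\mathbb Z/q$, the training set contains the inputs with the block's names and with index

$$i+2bc\qquad\text{or, respectively,}\qquad i+2bc+\max(c-j,0)$$

in slot $c$. We call these two inputs a *pair*. They agree in exactly the first $j$ slots, and are a single input if $j=C$.

**Inputs in different pairs share at most one item.** For $c<c'$, the index difference between slots $c'$ and $c$ in block $b$ lies in $[2b(c'-c),(2b+1)(c'-c)]$. These intervals lie in $(0,q)$ and are disjoint for different $b$. Within a block, inputs with shifts $i\neq i'$ can agree in slot $c$ only if one is of each form. In that case $\max(c-j,0)$ must equal a fixed nonzero residue, which holds for at most one $c$.

**Reduction to the energy.** Adding one to every index preserves the task. The minimizer in (1) is unique, so its single-item weights depend only on slot and name. The intercept and single-item weights therefore leave the same residual $\delta_b$ on all inputs of block $b$.

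Each conjunction of at least two items occurs in at most one pair. On a pair of type $j<C$, these conjunctions have Gram matrix $\left(\begin{smallmatrix}\sigma_C&\sigma_j\\\sigma_j&\sigma_C\end{smallmatrix}\right)$. Fitting the residuals with them costs $2\delta_b^2/(\sigma_C+\sigma_j)=\delta_b^2/r_j$. For $j=C$ the cost is $\delta_b^2/\sigma_C=\delta_b^2/r_C$. So (1) reduces to minimizing

$$\frac{w_\emptyset^2}{s_0}+q\sum_{\text{slots, names}}\frac{\bar w^2}{s_1}+q\sum_b\frac{\delta_b^2}{r_{j(b)}} .$$

This function is strictly convex. It is also invariant under negating all weights and exchanging every $x^+$ with $x^-$. Its minimizer therefore has $w_\emptyset=0$, $\bar w(o)=0$ and $\bar w(x^-)=-\bar w(x^+)$. On such weights the function equals $2qE_s$.

Thus (2) holds whenever $z$ shares at most one item with each training input, and any such $z$ is a test input. For each pair of slots, it suffices that the index difference avoids at most $2B$ nonzero residues. This gives the stated set of inputs.

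**Identifiability.** Let $\sum_cg_c$ vanish on $T$. Lemma A.2, applied to blocks $1,\dots,C$, shows that each $g_c$ is constant on the items named $o$. These constants sum to zero, so we may subtract them from the $g_c$. Induction along the triangular order then shows that each $g_c$ vanishes on every item. ∎

We use two kinds of clause below.

- A *rigid clause* on $X$ is the clause $(X,C)$.
- A *slack clause* on $X$, of type $j$ and with label $\ell$, is the clause $(X\cup\{x'\},j)$. Here $x'$ is a new variable in a slot not used by $X$. It occurs in no other clause and has value $\ell-\sum_{x\in X}\theta_x$.

Minimizing $E_s$ over $w_{x'}$ replaces the two terms containing it by

$$\frac1{s_1+r_j}\Big(\sum_{x\in X}w_x-\ell\Big)^2 .\tag{3}$$

### A.3 Proofs of Theorem 5.1 and Corollary 5.2

**Gates.** A gate introduces a variable $x$ with $\theta_x=0$ in slot 1, 2 or 3. Its clauses may involve earlier gate variables $a,b$, provided the variables in each clause have distinct slots. The gate's *output* is the $w_x$ that minimizes its own clause terms for given $w_a,w_b$. By (3), we have the following gates.

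| Clauses | Output |
|---|---|
| slack on $\{x\}$, type $C$, label $1$ | $1$ |
| rigid on $\{x,a\}$ | $-w_a$ |
| rigid on $\{x,a,b\}$ | $-w_a-w_b$ |
| rigid on $\{x,a\}$ and rigid on $\{x\}$ | $-w_a/2$ |
| rigid on $\{x,a\}$ and slack on $\{x\}$, type $j$, label $0$ | $-w_a/(1+\xi_j)$ |

We always place slack variables in slot 2 or 3. Their values are $0$ or $1$.

Any two vertices of a triangle, equal or not, are joined by walks of both parities. So the second gate can copy any computed quantity into any of the three slots with either sign. Circuits of gates can therefore compute every polynomial with dyadic rational coefficients in the functions $1/(1+\xi_j)$. These functions separate the points of $\Omega$ by Lemma A.1. By the Stone–Weierstrass theorem, some circuit has a variable $a$ in slot 2 whose output is within $\varepsilon/2$ of $1-m$ on $\Omega$.

Append $N_1$ *readout gates*. Each has a variable $x$ in slot 1 with $\theta_x=1$ and a rigid clause on $\{x,a\}$. Its output is $1-w_a$, which is within $\varepsilon/2$ of $m$. Choose $N_1$ so large that readout variables account for a fraction $1-\varepsilon/3$ of the names in slot 1.

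**The energy minimum evaluates the circuit.** Number all gates $1,\dots,G$ in order. Repeat the clauses of gate $k$ exactly $M^{G+1-k}$ times, with new slack variables each time. This adds no variable to slot 1. Also give each gate variable $x$ one further rigid clause on $\{x\}$, which makes the blueprint triangular.

Eliminate the slack variables by (3), and divide the stationarity equation of the $k$-th gate variable by $M^{G+1-k}$. Earlier gates do not contain this variable. Later gates, the further clause and the term $w_x^2/s_1$ contribute coefficients of size $O(1/M)$, uniformly on $\Omega$. What remains is the equation defining the output of gate $k$.

The linear system therefore converges uniformly on $\Omega$ to a triangular system with bounded entries and diagonal bounded away from zero. Its solution converges uniformly to the circuit's outputs. Fix $M$ such that $|w_x(s)-m(s)|\le\varepsilon$ on $\Omega$ for every readout variable $x$.

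**Most test inputs see the output.** Add $N_2$ padding variables to each of the slots $2,\dots,C$. Each has value zero and its own one-variable rigid clause. Its weight is zero, and it does not affect the other weights. Choose $N_2$ so that a uniformly random input has padding names in all these slots with probability at least $1-\varepsilon/3$.

Apply Lemma A.3 with $C^2B/q\le\varepsilon/3$. At least a fraction $1-\varepsilon$ of $Z$ then consists of test inputs that satisfy (2), have a readout name $x^\pm$ in slot 1, and have padding names elsewhere. They form at least the same fraction of the test set. On them $y(z)=\pm1$ and $f_s(z)=\pm w_x(s)$. ∎

**Proof of Corollary 5.2.** Up to scale, the kernel at depth $L$ is $\kappa_j=F^{\circ L}(j/C)$, where

$$F(u)=\tfrac1\pi\big(\sqrt{1-u^2}+(\pi-\arccos u)\,u\big)$$

(Cho and Saul, 2009). We have $F(0)=1/\pi$, $F'(0)=1/2$, $F''(u)=1/(\pi\sqrt{1-u^2})$ and $F(1)=1$. Hence every iterate of $F$ is a power series on $[0,1]$ with nonnegative coefficients, infinitely many of them positive.

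The salience $s_k$ is the $k$-th forward difference of $j\mapsto\kappa_j$ at zero. For $j\mapsto j^n$ this difference is nonnegative, and it is positive when $n\ge k\ge1$. So $s_0\ge0$ and $s_1,\dots,s_C>0$.

Since $F$ is increasing and strictly convex, the normalized salience $(\kappa_1-\kappa_0)/(\kappa_C-\kappa_0)$ strictly decreases with each layer. Distinct depths therefore give distinct points of $\Delta$. Apply Theorem 5.1 to this finite set, with $m=1$ at the depths in $A$ and $m=-1$ at the others. ∎

### A.4 Proof of Theorem 5.3

**(a)** Let $w^*$ have single-item weights $v_c$ and all other weights zero. It is feasible in (1), so $u=w^*-w$ is orthogonal to the minimizer $w$. Hence $\|u\|_s^2\le\|w^*\|_s^2\le Cn/s_1$. By Cauchy–Schwarz,

$$\operatorname{err}_s(z)^2\le\kappa_C\sum_{J\ne\emptyset}\frac{u_J(z_J)^2}{s_{|J|}} .$$

The sum is at most $\|u\|_s^2$, and its mean over $Z$ is at most $\|u\|_s^2/n$.

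**(b) Construction.** Let $d\ge2$ and $n_k=3^k$ for $k<d$. Let $n_d$ be a prime in $[4^d,2\cdot4^d]$. Each slot has the items $(k,i)$ with *level* $0\le k\le d$ and $i\in\mathbb Z/n_k$, so $n\le3\cdot4^d$. The hidden value is $1$ at level $d$ and $0$ elsewhere. Reading slots cyclically, we train on two kinds of input:

1. $(k,i),(k+1,j),(k+1,j+i)$ in slots $c,c+1,c+2$, for all $c$, $k<d$, $0\le i<n_k$ and $j\in\mathbb Z/n_{k+1}$.
2. $(d,j),(d,j+\eta),(d,j+2\eta)$ in slots $1,2,3$, for all $j$ and $\eta\in\{n_{d-1},n_{d-1}+1,n_{d-1}+2\}$.

Within each kind, two items determine the input. The two kinds cannot share two items either. Indeed, the index difference of level-$d$ items in consecutive slots is below $n_{d-1}$ for the first kind. For the second kind it is $\eta$ or $n_d-2\eta$, and both are at least $n_{d-1}$ because $n_d\ge3^d+4$.

If $\sum_c g_c$ vanishes on $T$, Lemma A.2 shows that each $g_c$ is constant at level $d$. Inputs of the first kind carry these constants to all lower levels. So the task is identifiable.

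Let $z$ consist of the three level-0 items. It shares at most one item with each training input.

**The error.** Put $u=v-w$ on single items. As in Lemma A.3, eliminating the conjunction weights shows that $u$ minimizes

$$\lambda\|u-v\|^2+\sum_{z'\in T}\Big(\sum_cu_c(z'_c)\Big)^2 .$$

All items of one level lie in equally many training inputs of each level pattern. The gradient at a vector that depends only on the level thus depends only on the level, and so does the minimizer.

Write its value at level $k$ as $(-2)^{d-k}U_k$. After division by $3\cdot4^d$, the objective is

$$\sum_{k<d}\big[\mu_kU_k^2+c_k(U_k-U_{k+1})^2\big]+\nu\big[\lambda(U_d-1)^2+9U_d^2\big],$$

where $\mu_k=\lambda(3/4)^k$, $c_k=n_kn_{k+1}/4^k\ge3(9/4)^k$ and $\nu=n_d/4^d\ge1$. Partial sums of the stationarity equations give

$$c_k(U_{k+1}-U_k)=\sum_{i\le k}\mu_iU_i\quad(k<d),\qquad\sum_{i<d}\mu_iU_i+\nu(\lambda+9)U_d=\nu\lambda .$$

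If $U_0\le0$, the first equations make every $U_k$ nonpositive, contradicting the last. Hence $0<U_0<\dots<U_d$. Since $\sum_i\mu_i\le4\lambda$, we get

$$U_d\ge\frac{\lambda}{5\lambda+9},\qquad U_{k+1}\le\Big(1+\frac{4\lambda}{c_k}\Big)U_k .$$

As $\sum_k1/c_k\le3/5$, this yields $U_0\ge e^{-3\lambda}U_d$. Finally, $|\operatorname{err}_s(z)|=3\cdot2^dU_0\ge\sqrt n\,U_0$. ∎

### A.5 Proof of Proposition 5.4

The prediction is $a^\top y_T$ with $a=K_T^{-1}k_T(z)$. This $a$ minimizes the quadratic form of the kernel on $\{z\}\cup T$ at the vector $(1,-a)$. That form equals $s_1Q_1(a)+tQ_2(a)$, where $Q_1$ comes from single items and $Q_2$ from larger conjunctions. The expected squared error is $Q_1(a)$ times the common variance.

Let $a$ and $a'$ be the minimizers for $t<t'$. Adding their optimality inequalities gives $Q_2(a')\le Q_2(a)$. The optimality of $a$ then gives

$$s_1\big(Q_1(a)-Q_1(a')\big)\le t\big(Q_2(a')-Q_2(a)\big)\le0 .\qquad∎$$

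### A.6 Proofs for Section 6

**Proof of Theorem 6.1.** We build a tree in which each path from the root carries one monomial. Extra clauses ensure that all paths acquire the same denominator.

Let $D=\max(\deg p,2)$ and consider words over $\{1,\dots,C\}$. For each monomial $\xi_{a_1}\cdots\xi_{a_k}$ of $p$ with $a_1\le\dots\le a_k$, let $p_\alpha$ be its coefficient, where $\alpha=1^{D-k}a_1\cdots a_k$. Put $p_\alpha=0$ for all other words of length $D$. In particular, $p_\alpha=0$ if $\alpha$ ends in $1$ and $\alpha\ne1^D$.

An *$a$-link* is a rigid clause if $a=1$. If $a\ge2$, it is a slack clause of type $a$ with its slack variable in slot 3. By (3), an $a$-link on $X$ with label $\ell$ contributes $g_a(\sum_{x\in X}w_x-\ell)^2$, where

$$g_1=1/r_C,\qquad g_a=g_1\xi_a\quad(a\ge2).$$

The label of a 1-link must equal $\sum_{x\in X}\theta_x$. All other labels are free.

Take one variable for each word $\alpha$ of length less than $D$, in slot 1 for even length and slot 2 for odd length. Set $\theta_\alpha=(-1)^kp(0)$ if $\alpha=1^k$, and $\theta_\alpha=0$ otherwise. Add the following links:

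- For each word $\alpha a$ of length less than $D$, add an $a$-link on $\{\alpha,\alpha a\}$, and a $b$-link on $\{\alpha a\}$ for every $b\ne a$. All have label $0$.
- For each word $\alpha a$ of length $D$, add an $a$-link on $\{\alpha\}$ with label $(-1)^{D-1}p_{\alpha a}$.

All 1-links have their required labels. Indeed, $\theta_\alpha+\theta_{\alpha1}=0$, $\theta_{\alpha a}=0$ for $a\ne1$, and $\theta_\alpha=(-1)^{D-1}p_{\alpha1}$ for $|\alpha|=D-1$. Ordering the words by decreasing length, followed by the slack variables, shows that the blueprint is triangular.

Put $\Gamma=\sum_ag_a$ and $H=\sum_ag_a^2\le\Gamma^2$. In the stationarity equations, the root $\varnothing$ has diagonal coefficient $1/s_1+\Gamma$, and every other word has $1/s_1+2\Gamma$. Eliminate the variables by decreasing length. The equation for a word $\alpha a$ of length $k\ge1$ becomes

$$d_kw_{\alpha a}+g_aw_\alpha=\beta_{\alpha a},$$

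and the equation for the root becomes $d_0w_\varnothing=\beta_\varnothing$. The pivots depend only on the length:

$$d_{D-1}=\frac1{s_1}+2\Gamma,\qquad d_k=\frac1{s_1}+2\Gamma-\frac H{d_{k+1}}\quad(1\le k<D-1),\qquad d_0=\frac1{s_1}+\Gamma-\frac H{d_1}.$$

The right-hand sides are

$$\beta_\alpha=(-1)^{D-1}\sum_ag_ap_{\alpha a}\quad(|\alpha|=D-1),\qquad\beta_\alpha=-\frac1{d_{|\alpha|+1}}\sum_ag_a\beta_{\alpha a}\quad(|\alpha|<D-1).$$

By induction, $d_k>\Gamma$ for $k\ge1$, and hence $d_0>0$. Unrolling the recursion gives

$$w_\varnothing(s)=\frac{\sum_{|\alpha|=D}p_\alpha\, g_{\alpha_1}\cdots g_{\alpha_D}}{d_0\cdots d_{D-1}}=\frac{g_1^D}{d_0\cdots d_{D-1}}\;p(\xi(s)).$$

Apply Lemma A.3. Let $z$ have all indices zero, the name $\varnothing^+$ in slot 1, and the name $o$ elsewhere. Then $y(z)=p(0)$ and $f_s(z)=w_\varnothing(s)$. The blueprint has $O(C^D)$ clauses and we may take $q=O(C^{D+1})$, so the construction takes polynomial time for bounded $D$. ∎

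**Proof of Corollary 6.2.** By Cramer's rule, every error is a homogeneous polynomial in $s$ divided by $\det K_T>0$. Conversely, given a homogeneous polynomial $Q$, put

$$p(\xi)=-(\xi_2\cdots\xi_C)^{1+\deg Q}\,Q(\Lambda(1/\xi)).$$

This is a polynomial with $p(0)=0$. By Lemma A.1, $p(\xi(s))$ has the sign of $-Q(s)$. Theorem 6.1 gives a task with $\operatorname{err}_s(z)=-\rho(s)p(\xi(s))$, which has the sign of $Q(s)$. Every real algebraic subset of $\Delta$ is the zero set of a single homogeneous polynomial, obtained by summing squares and homogenizing. ∎

**Proof of Corollary 6.3.** The answer is negative exactly when there are $s\in\Delta$ and $a$ with $K_Ta=y_T$ and $k_T(z)^\top a\le0$. This is an existential sentence of polynomial size, so the problem lies in $\forall\mathbb R$.

For hardness we use a result of Abrahamsen et al. (2018). It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x_i=1$, $x_i+x_j=x_k$ and $x_ix_j=1$ has a solution in $[1/2,2]^n$.

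Given such a system, add the equations $(x_i-\frac12)(2-x_i)=t_i^2$, and let $R$ be the sum of the squared residuals. Then $R\ge0$ has degree four in $2n$ variables, and all its real zeros lie in $[-2,2]^{2n}$. It has a zero exactly when the system is solvable in $[1/2,2]^n$.

Let $C=2n+1$ and $\delta=16^{-C}$. Let $\xi^\circ$ be the value of $\xi$ at equal saliences. Then $\xi^\circ_j\in[4/5,2]$ and

$$\Lambda_k(1/\xi^\circ)=\frac1{2^C-C-1}>2^{-C}.$$

Suppose $\|\xi-\xi^\circ\|_\infty\le2\delta$. Then each $1/\xi_j$ differs from $1/\xi_j^\circ$ by at most $5\delta$, so each $\Lambda_k$ changes by at most $20\cdot2^C\delta<2^{-C}$. By Lemma A.1, this whole box lies in $\xi(\Delta)$.

Apply Theorem 6.1 to $p(\xi)=R((\xi-\xi^\circ)/\delta)$, whose coefficients have polynomial bit length. All zeros of $p$ lie in the box, so $y(z)=p(0)>0$. Moreover, $f_s(z)>0$ throughout $\Delta$ exactly when $R$ has no zero, that is, when the system is unsolvable in $[1/2,2]^n$. ∎
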